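# A data-independent hidden layer of width dn for exact learning of n separated samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Deterministic extreme learning machines obtain a hidden layer output matrix of full rank by computing the hidden parameters from the training inputs. This paper asks how wide the layer must be if it is fixed before the inputs are seen. For every δ > 0 we construct continuous hidden functions on $[0,1]^d$ whose output matrix has rank $n$ on every set of $n$ inputs at mutual distance at least δ. Their number is $dn$ for even $n$ and $d(n-1)+1$ for odd $n$, whatever the value of δ. For $n>d+1$ this is below the best known general bound $(d+1)(n-1)$, which does not require separation. An explicit logistic network with two hidden layers attains the width $dn$ in its second layer. When $d$ is a power of two and δ is small, the width is optimal up to an additive $O(d\log n)$. The corresponding problem for inputs with no separation remains open.

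**Keywords** Feedforward neural networks · Extreme learning machine · Hidden layer output matrix · $k$-regular maps

## 1 Introduction

Sigmoidal networks approximate every continuous function on a cube [1], and $n$ hidden nodes suffice to learn $n$ distinct samples exactly [2]. The extreme learning machine (ELM) [3] draws the hidden parameters at random and solves a linear problem for the output weights. Wang, Cao and Yuan [4] and Chen, Zhu and Wang [5] removed the randomness. They order the inputs lexicographically and compute from them weights that make the hidden layer output matrix nonsingular. Prescribed hidden layers have since been shown to attain optimal Sobolev approximation rates [6–8].

The layers of [4, 5] must be rebuilt for every data set. An ELM that needs neither randomness nor tuning would use one layer for all data sets. For $d,n\ge2$ this is impossible with $n$ continuous nodes [9], so the question is how many are needed.

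For arbitrary continuous hidden functions, this is Borsuk's problem [10] on *$n$-regular maps*, which send any $n$ distinct points of $\mathbb R^d$ to linearly independent vectors of $\mathbb R^N$. General position gives about $(d+1)n$ functions, one for each coordinate and each coefficient in a linear dependence [11]. Amir et al. [12] obtained this count for generic analytic neurons.

The best published general bound is $(d+1)(n-1)$, due to Buczyński, Januszkiewicz, Jelisiejew and Michałek [13]. They reach $d(n-1)+1$ when $n\le9$ or $d\le2$, and their construction on $\mathbb C^2$ also covers $d=4$. They conjecture that $d(n-1)+1$ is the exact answer for the complex version of the problem. In the other direction, Chisholm [14], following Cohen and Handel [15], proved that

$$N\ge d\,(n-\alpha(n))+\alpha(n)\quad\text{when $d$ is a power of two},\tag{1}$$

where $\alpha(n)$ is the number of ones in the binary expansion of $n$. For $d=8,16,\dots$ it is thus unknown whether a sample costs $d$ or $d+1$ nodes.

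This paper answers that question for inputs at mutual distance at least δ, a setting also considered in [16]. Put

$$\nu(d,n)=\begin{cases}dn,& n\text{ even},\\ d(n-1)+1,& n\text{ odd}.\end{cases}\tag{2}$$

We prove that $\nu(d,n)$ fixed continuous functions suffice on $[0,1]^d$ for all $d$, $n$ and δ. The functions depend on δ, but their number does not. For small δ the bound (1) still applies to separated inputs. Hence, when $d$ is a power of two, the asymptotic cost of a separated sample is exactly $d$ nodes. To the best of our knowledge, no bound independent of δ and below the general position count was known for general $d$ and $n$.

The ingredients are elementary. The shifted grids come from the superposition theorems of Kolmogorov [17] and Ostrand [18], and the lexicographic code is that of [4, 5]. The new step is to leave one coordinate uncut and let a Vandermonde system resolve it at no cost. A sign count gives the further saving for odd $n$.

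Section 2 constructs the hidden functions, and Section 3 realizes width $dn$ by a logistic network. Section 4 gives lower bounds and a comparison with random selection. Section 5 concludes.

## 2 Theoretical deductions of a fixed hidden layer

Let $h=(h_1,\dots,h_N):[0,1]^d\to\mathbb R^N$ be continuous. For inputs $X_1,\dots,X_r$, the hidden layer output matrix is

$$H=\big(h_j(X_i)\big)_{r\times N}.$$

Given a target vector $T$, the ELM takes the output weights $\beta=H^\dagger T$. It reproduces every $T$ exactly if and only if $H$ has rank $r$. In that case $H^\dagger=H^T(HH^T)^{-1}$, so no singular value decomposition is needed.

Distances are measured in the maximum norm, and $0<\delta\le1$. Inputs are *δ-separated* if their mutual distances are at least δ. We call $h$ *$(n,\delta)$-regular* if $H$ has rank $r$ for all δ-separated inputs $X_1,\dots,X_r$ with $r\le n$. The least $N$ for which such an $h$ exists is denoted by $N(d,n,\delta)$.

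Throughout, $\sigma(s)=1/(1+e^{-s})$ and

$$K=\lceil1/\delta\rceil,\qquad M=(K+1)^{d-1},\qquad \gamma=\frac{\delta}{6M}.$$

For $q=0,\dots,d-1$ and $i=2,\dots,d$, put $u_{q,i}(x)=Kx_i+q/d$, which lies in $[0,K+1)$. Define

$$\tau_q(x)=\frac1M\Big(\sigma(x_1)+\sum_{i=2}^d(K+1)^{i-2}\lfloor u_{q,i}(x)\rfloor\Big)\in[0,1].\tag{3}$$

The sum in (3) labels a thin tube parallel to the first axis, and $\sigma(x_1)$ records the position along the tube.

**Lemma 2.1** *The following statements hold.*

(i) *For every $x$ there is a $q$ such that $\operatorname{dist}(u_{q,i}(x),\mathbb Z)\ge 1/(2d)$ for all $i=2,\dots,d$.*

(ii) *There are continuous functions $\lambda_0,\dots,\lambda_{d-1}\ge0$ with sum $1$ such that $\tau_q$ is continuous on the open set $\{\lambda_q>0\}$.*

(iii) *If $\|x-x'\|\ge\delta$, then $|\tau_q(x)-\tau_q(x')|\ge\gamma$ for every $q$.*

*Proof* For fixed $i$, the $d$ numbers $u_{q,i}(x)$ are spaced $1/d$ apart modulo $1$. At most one of them is at distance less than $1/(2d)$ from $\mathbb Z$. The $d-1$ indices $i$ therefore exclude at most $d-1$ values of $q$, which proves (i).

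Put

$$\psi_q=\prod_{i=2}^d\operatorname{dist}(u_{q,i},\mathbb Z),\qquad \lambda_q=\frac{\psi_q}{\psi_0+\dots+\psi_{d-1}}.\tag{4}$$

The denominator is positive by (i). Where $\lambda_q>0$, no $u_{q,i}$ is an integer, so the integer parts in (3) are locally constant. This proves (ii).

For (iii), suppose first that the integer sums in (3) differ at $x$ and $x'$. Since $\sigma(1)-\sigma(0)<1/4$, we get $|\tau_q(x)-\tau_q(x')|>3/(4M)$.

Suppose next that the sums agree. Their digits in base $K+1$ then agree, so $|x_i-x_i'|<1/K\le\delta$ for all $i\ge2$. Hence $|x_1-x_1'|\ge\delta$, and (iii) follows because $\sigma'>1/6$ on $[0,1]$. □

*Remark 1* Cutting all $d$ coordinates would require $d+1$ shifted grids, as in [18]. Leaving $x_1$ uncut saves one grid. The tubes are long, but $\tau_q$ still distinguishes the separated points within each of them.

**Lemma 2.2** *Let $z_1<\dots<z_s$ with $1\le s\le n$. Let $a_1,\dots,a_s$ be nonzero real numbers such that $\sum_l a_lz_l^j=0$ for $0\le j\le n-2$. Then $s=n$, and $m=\sum_l a_lz_l^{n-1}$ is nonzero. If $n$ is odd, exactly $(n+1)/2$ of the $a_l$ have the sign of $m$.*

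*Proof* The monic polynomial $p_l(z)=\prod_{k\ne l}(z-z_k)$ has degree $s-1$, and

$$\sum_k a_kp_l(z_k)=a_lp_l(z_l)\ne0.$$

If $s<n$, the left side vanishes by hypothesis, which is a contradiction. So $s=n$ and $m=a_lp_l(z_l)\neq 0$ for every $l$. Since $p_l(z_l)$ has the sign $(-1)^{n-l}$, the numbers $a_l$ with the sign of $m$ are $a_n,a_{n-2},\dots$. □

We now define $\nu(d,n)$ hidden functions. For even $n$ they are

$$\lambda_q\tau_q^{\,j},\qquad 0\le q\le d-1,\quad 0\le j\le n-1.\tag{5}$$

For odd $n$ they are

$$\lambda_q\tau_q^{\,j},\quad 0\le q\le d-1,\ \ 0\le j\le n-2,\qquad\text{and}\qquad\sum_{q=0}^{d-1}\lambda_q\tau_q^{\,n-1}.\tag{6}$$

They are continuous on the whole cube, because $\tau_q$ is bounded and is continuous wherever $\lambda_q\neq0$.

**Theorem 2.1** *Let $d,n\ge1$ and $0<\delta\le1$, and let $h$ consist of the functions (5) or (6).*

(a) *The map $h$ is $(n,\delta)$-regular. Hence $N(d,n,\delta)\le\nu(d,n)$.*

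(b) *Let $X_1,\dots,X_r$ be any $r\le n$ inputs, separated or not, and let $f$ be continuous on the cube. Then there is a $\beta$ with*

$$\max_i|\beta\cdot h(X_i)-f(X_i)|\le\omega_f(\delta),$$

*where $\omega_f$ is the modulus of continuity of $f$.*

*Proof* Let $c\in\mathbb R^r$ satisfy $H^Tc=0$. For each $q$, define a function on $[0,1]$ with at most $n$ nonzero values by

$$a_q(z)=\sum_{i:\ \tau_q(X_i)=z}c_i\lambda_q(X_i).$$

We claim that

$$a_q\equiv0\quad\text{for every }q.\tag{7}$$

Both (5) and (6) give $\sum_za_q(z)z^j=0$ for $j\le n-2$. Put $m_q=\sum_za_q(z)z^{n-1}$. By Lemma 2.2, if $a_q\not\equiv0$, then $a_q$ has exactly $n$ nonzero values and $m_q\ne0$. For even $n$, (5) gives $m_q=0$ for all $q$, so (7) holds.

Let $n$ be odd, and suppose that $a_q\not\equiv0$. The $n$ nonzero values of $a_q$ come from at most $n$ inputs. Hence $r=n$, and each value is a single term $c_i\lambda_q(X_i)$ with $\lambda_q(X_i)>0$. The signs of these values are therefore the signs of $c_1,\dots,c_n$.

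By Lemma 2.2, $m_q$ has the sign shared by the majority of the $c_i$. This sign does not depend on $q$. All nonzero $m_q$ thus have the same sign, and $\sum_qm_q\ne0$. This contradicts the equation given by the last function in (6), and (7) follows.

To prove (a), suppose that the inputs are δ-separated. Fix $i$, and choose $q$ with $\lambda_q(X_i)>0$. By Lemma 2.1(iii), no other input has the same value of $\tau_q$. Then (7) gives $c_i\lambda_q(X_i)=0$, so $c_i=0$. Thus $H^T$ is injective.

To prove (b), for each $z\in\tau_q(\{\lambda_q>0\})$ choose a point $y$ with $\lambda_q(y)>0$ and $\tau_q(y)=z$, and put $g_q(z)=f(y)$. Put $g_q=0$ elsewhere, and let

$$G(x)=\sum_q\lambda_q(x)\,g_q(\tau_q(x)).$$

Points with the same value of $\tau_q$ are at distance less than δ, so $|G-f|\le\omega_f(\delta)$ everywhere. By (7), every $c\in\ker H^T$ satisfies

$$\sum_ic_iG(X_i)=\sum_q\sum_za_q(z)g_q(z)=0.$$

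Hence the vector $(G(X_i))_i$ lies in the range of $H$. □

*Remark 2* The separation in (a) is needed for these functions when $n>d\ge2$. On a small piece of a hyperplane $x_1=\text{const}$, all $\tau_q$ are constant, so any $d+1$ points there give dependent rows.

**Corollary 2.1** *An $(n,\delta)$-regular map on $[0,1]^d$ with $\nu(d,n)$ components can be chosen to be polynomial. It can also be chosen as the second hidden layer of a network with any continuous sigmoidal activation $g$ that has a nonzero derivative at some point.*

*Proof* For each $r\le n$, the pairs consisting of a δ-separated $r$-tuple and a unit vector $c$ form a compact set. So $\|H^Tc\|$ has a positive lower bound on it, and regularity survives uniformly small perturbations of $h$. The first statement follows from the Weierstrass theorem.

Regularity depends only on the span of the components, and this span contains $\sum_q\lambda_q=1$. Write it as the span of $1,f_2,\dots,f_\nu$. By [1], each $f_j$ is uniformly approximated by a network $p_j$ with one hidden layer. If $g'(a)\ne0$, then

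$$\frac{g(a+\varepsilon p_j)-g(a)}{\varepsilon g'(a)}\to p_j\quad\text{uniformly as }\varepsilon\to0.$$

For the second layer, take one nonzero constant node and the nodes $g(a+\varepsilon p_j)$, with good approximations $p_j$ and small ε. □

## 3 A fixed ELM using the logistic activation function

Corollary 2.1 does not bound the size of the first layer or of the weights. For the logistic function, both can be given explicitly. Let $d,n\ge2$, and put

$$C=n\Big(4+\ln\frac4\gamma\Big),\qquad R=8dC,\qquad w=\frac1{4d}.$$

Note that $C=O(nd\log(2/\delta))$.

**Algorithm of fixed ELM:** Given $d$, $n$ and δ.

*Step 1: Set the first hidden layer.* Its nodes are $\sigma(x_1)$ and

$$\sigma\big(R(u_{q,i}(x)-m+s)\big),$$

for $0\le q\le d-1$, $2\le i\le d$, $1\le m\le K$ and $s\in\{-w,0,w\}$.

*Step 2: Set the second hidden layer.* Form the following linear combinations of first-layer outputs:

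$$\tilde\tau_q=\frac1M\Big(\sigma(x_1)+\sum_{i=2}^d(K+1)^{i-2}\sum_{m=1}^K\sigma\big(R(u_{q,i}-m)\big)\Big),$$

$$\ell_q=-2C\sum_{i=2}^d\sum_{m=1}^K\Big[\sigma\big(R(u_{q,i}-m+w)\big)-\sigma\big(R(u_{q,i}-m-w)\big)\Big].$$

The $dn$ nodes of the second layer are

$$h_{q,j}=\sigma(j\tilde\tau_q+\ell_q-C),\qquad0\le q\le d-1,\quad0\le j\le n-1.\tag{8}$$

*Step 3: Calculate the output weights.* Given at most $n$ samples with δ-separated inputs, form $H$ from (8) and put $\beta=H^T(HH^T)^{-1}T$.

Only Step 3 uses the data. The first layer has $1+3d(d-1)K$ nodes, a number independent of $n$. All hidden weights and biases are $O(dKC)$ in absolute value.

**Theorem 3.1** *Let $d,n\ge2$. For any $r\le n$ δ-separated inputs in $[0,1]^d$, the output matrix of (8) satisfies*

$$\|H^Tc\|_\infty\ge e^{-2C}\|c\|_\infty\qquad(c\in\mathbb R^r).$$

*In particular $HH^T$ is nonsingular, and Step 3 gives zero training error for all targets.*

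*Proof* Put $A=(4/\gamma)^{n-1}$. The definition of $C$ gives $e^C\ge8nAe^{2n}$. Also $e^{C/2}\ge C$, and $e^{C/2}\ge24M\ge4dK$ because $M\ge1+(d-1)K$. Thus

$$e^C\ge8nAe^{2n},\qquad e^C\ge4CdK.\tag{9}$$

Since $Rw/2=C$, the number $\sigma(Rs)$ is within $e^{-C}$ of $1$ for $s\ge w/2$, and within $e^{-C}$ of $0$ for $s\le-w/2$. Every bracket in $\ell_q$ is positive, so $\mu_q=e^{\ell_q}$ lies in $(0,1]$. Moreover $\tilde\tau_q\in[0,1]$.

Given $x$, choose $q$ as in Lemma 2.1(i). In each bracket, the numbers $u_{q,i}-m\pm w$ then have the same sign and absolute value at least $w$. Each bracket is therefore at most $e^{-C}$, and (9) gives $\ell_q(x)\ge-2CdKe^{-C}\ge-1/2$. Hence

$$\max_q\mu_q(x)\ge1/2.\tag{10}$$

Next we show that, for all $x$, $q$ and $j$,

$$\big|e^Ch_{q,j}(x)-\mu_q(x)e^{j\tau_q(x)}\big|\le2e^{2n-C}.\tag{11}$$

For $s=j\tilde\tau_q+\ell_q\le n$ we have $|e^C\sigma(s-C)-e^s|\le e^{2s-C}\le e^{2n-C}$. It remains to bound $\mu_q|e^{j\tilde\tau_q}-e^{j\tau_q}|$ by $e^{2n-C}$.

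Suppose that $|u_{q,i}-m|\le w/2$ for some $i$ and some $1\le m\le K$. The corresponding bracket is at least $1-2e^{-C}\ge1/2$. So $\mu_q\le e^{-C}$, and the bound follows.

Otherwise, each sum $\sum_m\sigma(R(u_{q,i}-m))$ is within $Ke^{-C}$ of $\lfloor u_{q,i}\rfloor$. Since $K\sum_{i=2}^d(K+1)^{i-2}=M-1$, this gives $|\tilde\tau_q-\tau_q|\le e^{-C}$. Then $|e^{j\tilde\tau_q}-e^{j\tau_q}|\le ne^{n-C}\le e^{2n-C}$, which proves (11).

Now choose $i$ with $|c_i|=\|c\|_\infty$, and by (10) choose $q$ with $\mu_q(X_i)\ge1/2$. By Lemma 2.1(iii), the numbers $z_l=e^{\tau_q(X_l)}\in[1,e]$ are at mutual distance at least γ. Consider

$$p(z)=\prod_{l\ne i}\frac{z-z_l}{z_i-z_l}.$$

It has degree less than $n$, and the absolute values of its coefficients sum to at most $((1+e)/\gamma)^{r-1}\le A$. Since $\sum_lc_l\mu_q(X_l)p(z_l)=c_i\mu_q(X_i)$, it follows from (11) that

$$\tfrac12\|c\|_\infty\le A\max_{j<n}\Big|\sum_lc_l\mu_q(X_l)z_l^j\Big|\le Ae^C\|H^Tc\|_\infty+2nAe^{2n-C}\|c\|_\infty.$$

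By (9), the last term is at most $\|c\|_\infty/4$, and $4A\le e^C$. The theorem follows. □

## 4 Optimality of the width

The lower bounds below apply known topological obstructions to separated inputs. They show how little room Theorem 2.1 leaves.

### 4.1 Inputs in a cube

Let $\mathcal C_n$ be the space of $n$-element subsets of $\mathbb R^d$, and let $\xi_n$ be the vector bundle over $\mathcal C_n$ whose fiber at $S$ is $\mathbb R^S$. We use the result behind (1). If $d$ is a power of two, the dual Stiefel–Whitney class $\bar w_D(\xi_n)$ is nonzero for $D=(d-1)(n-\alpha(n))$ [14].

**Theorem 4.1** *Let $d$ be a power of two.*

(a) *For every $n$ there is a $\delta_0(d,n)\in(0,1]$ such that, for $\delta\le\delta_0(d,n)$,*

$$d(n-\alpha(n))+\alpha(n)\le N(d,n,\delta)\le\nu(d,n).$$

(b) *If $n\to\infty$ and $n\delta^d\to0$, then $N(d,n,\delta)/n\to d$.*

*Proof* The upper bounds are Theorem 2.1.

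The class $\bar w_D(\xi_n)$ is nonzero on some mod 2 homology class, and hence on a compact set $Z_n\subset\mathcal C_n$. After scaling and translation, all configurations in $Z_n$ lie in the cube. By compactness they are $\delta_0$-separated for some $\delta_0>0$.

If $h$ is $(n,\delta)$-regular with $\delta\le\delta_0$, then $c\mapsto\sum_{x\in S}c_xh(x)$ embeds $\xi_n|_{Z_n}$ in a trivial bundle of rank $N$. The complementary bundle has rank $N-n$ and a nonzero Stiefel–Whitney class in degree $D$. Thus $N\ge n+D$, which is (a).

For (b), fix a power of two $m$, and put $r=\lfloor n/m\rfloor$ and $p=\lceil r^{1/d}\rceil$. The cube contains $r$ subcubes of side $1/(2p)$ at mutual distance at least $1/(2p)$. Place a scaled copy of $Z_m$ in each. This gives a family of $rm$-point configurations, parametrized by $Z_m^r$, with separation at least $\delta_0(d,m)/(2p)$. Since $n\delta^d\to0$, this separation eventually exceeds δ.

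The bundle over $Z_m^r$ is the external sum of $r$ copies of $\xi_m$. By the Künneth formula, its dual class in degree $r(d-1)(m-1)$ is nonzero. As before, $N\ge r(d(m-1)+1)$. Hence $\liminf N/n\ge d-(d-1)/m$, and $m$ can be taken arbitrarily large. □

When $n=2^j$ or $n=2^j+1$ with $j\ge1$, the two bounds in (a) differ by only $d-1$. Table 1 gives examples.

**Table 1** Widths for $d=8$

| $n$ | Upper bound [13], no separation | Theorem 2.1, any δ > 0 | Lower bound, small δ |
|---|---|---|---|
| 16 | 135 | 128 | 121 |
| 17 | 144 | 129 | 122 |
| 1024 | 9207 | 8192 | 8185 |
| 1025 | 9216 | 8193 | 8186 |

*Remark 3* The same lower bounds apply to approximate fitting. Suppose that $h$ fits every 1-Lipschitz function on any $n$ or fewer points with error less than $\delta/2$. On δ-separated inputs, the values $\pm\delta/2$ with arbitrary signs extend to such a function. So the range of $H$ contains every sign pattern, and $h$ is $(n,\delta)$-regular.

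### 4.2 Inputs with one real coordinate

The construction needs only one coordinate to range over an interval. In that generality the number $\nu(d,n)$ is exact for all $d$ and $n$. Products carry the maximum metric, and regularity is defined as before.

**Theorem 4.2** *Let $d,n\ge1$.*

(a) *For every compact metric space $Y$ of covering dimension at most $d-1$ and every $\delta>0$, there is an $(n,\delta)$-regular map $Y\times[0,1]\to\mathbb R^{\nu(d,n)}$.*

(b) *There are a compact polyhedron $Y$ of dimension at most $d-1$ and a $\delta>0$ for which no smaller width is possible.*

*Proof* By Ostrand's theorem [18], $Y$ is covered by $d$ finite families of open sets of diameter less than δ, with the sets in each family pairwise disjoint. Take a partition of unity $\lambda_0,\dots,\lambda_{d-1}$ subordinate to the unions of these families.

Number the sets in each family from $0$, using numbers less than some $L$. Put $\tau_q(y,t)=(k+t/2)/L$ if $y$ lies in set $k$ of family $q$, and $\tau_q=0$ otherwise. Then $\tau_q$ is continuous where $\lambda_q>0$. Two points with $\lambda_q>0$ and the same value of $\tau_q$ are at distance less than δ.

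The proof of Theorem 2.1(a) now applies, since inputs with $\lambda_q=0$ contribute nothing to $a_q$. This proves (a).

For (b) we use the van Kampen–Flores argument; see [19]. Let $J$ be the join of $d$ three-point sets, which has dimension $d-1$. Let $Y$ be the disjoint union of $\lfloor n/2\rfloor$ copies of $J$, with one further point if $n$ is odd. Choose δ smaller than the distance between any two disjoint faces of $Y$.

Consider the real vectors of $\ell^1$-norm one, indexed by the vertices of $Y$, that have at most one positive and at most one negative entry in each three-point set. For one three-point set these vectors form a hexagon, that is, a circle with the antipodal involution. The further point contributes $S^0$. The whole space is the join of these pieces, which is the sphere $S^{\nu(d,n)-1}$ with its antipodal involution.

In each copy of $J$, the positive entries define a weighted point and the negative entries define a weighted point in a disjoint face. So each vector defines a nonzero combination $\sum_ic_i[y_i]$ of at most $n$ δ-separated points.

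If $h$ is $(n,\delta)$-regular, then $\sum_ic_ih(y_i,0)$ is a continuous odd map from this sphere to $\mathbb R^N\setminus\{0\}$. The Borsuk–Ulam theorem gives $N\ge\nu(d,n)$. □

### 4.3 Comparison with random selection

Separation alone does not lower the general position count. Triangulate the cube, assign independent standard Gaussian vectors in $\mathbb R^N$ to the vertices, and let $h$ be the piecewise linear extension.

**Proposition 4.1** *Suppose that the cube contains $n$ points at mutual distance greater than δ. As the mesh tends to zero, the probability that $h$ is $(n,\delta)$-regular tends to $1$ if $N\ge(d+1)n$, and to $0$ if $N<(d+1)n$.*

*Proof* Once the mesh is below $\delta/2$, separated points lie in simplices with no common vertex. If $N\ge(d+1)n$, any $(d+1)n$ vertex vectors are almost surely independent, which gives the first claim.

Let $N<(d+1)n$. Choose $n$ small balls at mutual distance at least δ, and one $d$-simplex in each. The $(d+1)n$ vertex vectors are linearly dependent. Their joint law is invariant under sign changes, and for every realization some sign change makes the coefficients of a dependence nonnegative.

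With probability at least $2^{-(d+1)n}$, there is therefore a nonzero dependence with nonnegative coefficients. Grouping its terms by simplex gives a dependence among the values of $h$ at δ-separated points. As the mesh tends to zero, we can make arbitrarily many such choices of simplices with disjoint vertex sets. The corresponding events are independent, and the second claim follows. □

## 5 Conclusions

For every positive separation, one fixed layer of at most $dn$ continuous hidden functions learns all sets of $n$ separated samples in $[0,1]^d$ exactly. This saves about $n$ nodes over general position and over the random layer of Section 4.3. When $d$ is a power of two and $n\delta^d\to0$, no continuous layer does asymptotically better.

The result has three limits. The sigmoidal realizations use two hidden layers, and the first grows as δ decreases. The lower bound on $\|H^Tc\|$ in Theorem 3.1 is exponentially small, so it guarantees exact learning but not good conditioning. Finally, the layer depends on δ, so neither Borsuk's problem nor the conjecture of [13] is settled.

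Theorem 2.1 does restrict how Borsuk's problem can be resolved. Any proof that more than $\nu(d,n)$ functions are necessary must use configurations whose separation depends on the map and can be arbitrarily small.
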